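# Adaptive Influence Blocking: A Short Analysis of the k-R Policy by Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—While negative influence spreads through a network, a defender may immunize $k$ nodes in each of $T$ rounds. Shi et al. (ICDE 2019) stated that, under the Linear Threshold model, their greedy k-R policy is with high probability a $1-e^{-(1-1/e)}-\varepsilon\approx0.468-\varepsilon$ approximation of the optimal adaptive policy. We give a short, self-contained proof with the ratio $1/2-\varepsilon$, which is tight for this policy, using no more samples or time. It consists of a charging argument and one exponential moment.**

**We work in their feedback model, where the live-edge forest is revealed level by level whatever the policy does. Their algorithm does not specify how gains are estimated from samples. Our guarantee holds on every instance if the samples are weighted by an exactly computed infection probability. It holds for plain averages if the best gain of each round is zero or at least one, a lower bound that their proof uses tacitly. We also show that the original guarantee fails for plain averages on unrestricted instances, and that it fails if only actual infections can be observed.**

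***Keywords*—influence blocking; adaptive policy; firefighter problem; charging argument**

## I. Introduction

An epidemic or a rumor unfolds over time, so a defender can benefit from watching it before spending the whole budget. Shi et al. [1] formalized this as the *Adaptive Influence Blocking* (AIB) problem. Their *k-R policy* $\pi^k$ greedily immunizes $k$ nodes in each of $T$ rounds, and evaluates each candidate on $R$ sampled graphs.

Let $f(\pi)$ be the expected number of nodes saved by a policy $\pi$, and let $\pi^*$ be an optimal policy with $k$ nodes per round. The main theorem of [1], its Theorem 1, concerns a network with $n$ nodes and $m$ edges. It states that for $\varepsilon,\ell>0$ and

$$R\ge(8k^2+2k\varepsilon)\,n\log(kTn^{\ell+1})/\varepsilon^2,\tag{1}$$

we have $f(\pi^k)\ge(1-e^{-(1-1/e)}-\varepsilon)f(\pi^*)$ with probability at least $1-n^{-\ell}$. The stated running time is $O(k^3\ell Tn^2m\log(knT)/\varepsilon^2)$.

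An example shows what greedy selection can lose. Let $k=1$ and $T=2$, and let every edge transmit with certainty. The seed has two children $a$ and $c$. Node $c$ has $N$ leaves, and $a$ has one child $z$ with $N$ leaves. The greedy policy immunizes $a$ and then a leaf of $c$, saving $N+3$ nodes. Immunizing $c$ and then $z$ saves $2N+2$. So no ratio above $1/2$ is possible for $\pi^k$.

Both choices of the better policy can be paid for by $a$. The subtree of $z$ is one that greedy has *already saved*, and the subtree of $c$ is one that it *passed over* for something at least as large. We show that these two charges suffice in general.

Our contributions are as follows. (1) In the feedback model of [1], we prove that exact greedy selection has ratio $1/2$. (2) We obtain $1/2-\varepsilon$ with the probability, sample size and running time above. This holds on every instance for weighted samples, and for plain samples if each round's best gain is zero or at least one. (3) We show that the guarantee of [1] fails for unrestricted plain samples, and under a weaker form of feedback.

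The only probabilistic tools are the inequalities of Markov and Jensen. The proofs are in the appendix.

## II. Related Works

One line of work blocks influence by a single intervention. Khalil et al. [2] count descendants in live-edge trees under the Linear Threshold model, as we do. Chen [3] gives recent algorithms for the Independent Cascade model.

A second line rests on the adaptive submodularity of Golovin and Krause [4], which also yields the ratio $1/2$ under a matroid constraint [5]. Sun et al. [6] stated the ratio $1-e^{-(1-1/e)}-\varepsilon$ for multi-round influence maximization. The proof in [1], the only earlier one we know for the AIB problem, has the same layers: a greedy bound within a round, an adaptive greedy theorem across rounds, and Chernoff and union bounds.

We use none of this, and the adaptive layer does not in fact apply. On a path $s\to a\to v$ with weights $1/2$ and $1$, the expected benefit of immunizing $v$ in round 2 rises from $1/2$ to $1$ once $a$ is seen to be infected. This violates adaptive submodularity. Moreover, Huang et al. [7] observed that a union bound over rounds does not justify the high-probability claim of [6]. They use the Azuma–Hoeffding inequality instead, for sufficiently many rounds. We adopt their view of a sampling policy as a random deterministic policy.

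The closest work concerns the firefighter problem on a known tree. Hartnell and Li [8] proved that greedy protection is a $1/2$-approximation, and Coupechoux et al. [9] extended this to arbitrary budgets per round. The argument is akin to the locally greedy analysis of Fisher, Nemhauser and Wolsey [10]. The two charges and the type of example in Section I belong to this literature. Our Lemma 1 carries that argument out under conditional expectation, and weights each inexact round by what the optimal policy saves in it. These weights are what make the sampling analysis short. The weighted sample in Lemma 2 is an instance of conditional Monte Carlo, and Lemma 3 is the usual Chernoff calculation.

## III. Preliminaries

### A. Linear Threshold Model

The network $G=(V,E)$ has $n\ge2$ nodes, $m$ edges, a seed set $S$, and weights $p_{uv}\ge0$ with $\sum_up_{uv}\le1$. As in [1], we use the live-edge form of the model [11]. Each node $v\notin S$ independently picks at most one *parent*, choosing $u$ with probability $p_{uv}$. The chosen edges are *live*, and together they form the realization $\phi$.

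### B. Live-Edge Forest

The nodes reachable from $S$ along live edges form a forest rooted at $S$. Let $d(v)$ be the depth of $v$, with $d(v)=\infty$ outside the forest. Let $D(v)$ be the set of nodes reachable from $v$ along live edges, including $v$. Nodes of the same finite depth have disjoint sets $D(v)$.

Two conventions come from [1, Section IV-A].

- Immunizing $v$ in round $t$ *saves* $D(v)$ if $d(v)=t$, and saves nothing otherwise.
- The observation $\phi_t$ after round $t$ consists of the nodes of depth at most $t$ and their live incoming edges. It depends on $\phi$ alone, not on the policy.

## IV. Adaptive Influence Blocking (AIB) Problem

### A. Problem Definition

***Definition** 1 (AIB, k-R setting): In each round $t=1,\dots,T$, a policy $\pi$ immunizes a set $B_t$ of at most $k$ nodes, determined by $\phi_{t-1}$. Let $A_t$ be the set of nodes it saves in rounds $1,\dots,t$, with $A_0=\emptyset$. The goal is to maximize $f(\pi)=\mathbb E|A_T|$.*

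A randomized policy is a mixture of such policies, so we may take $\pi^*$ to be deterministic.

Given $\pi$, define the *gain* of a node and of a set in round $t$ by

$$X_t(v)=\mathbf 1[d(v)=t]\cdot|D(v)\setminus A_{t-1}|,\qquad g_t(v)=\mathbb E[X_t(v)\mid\phi_{t-1}],\qquad g_t(B)=\sum_{v\in B}g_t(v).$$

Subtrees at the same depth are disjoint, so round $t$ saves exactly $\sum_{v\in B_t}X_t(v)$ new nodes. Hence

$$f(\pi)=\sum_t\mathbb E[g_t(B_t)].\tag{2}$$

Let $M_t=\max_{|B|\le k}g_t(B)$ be the best gain of the round. Define the *loss* $\rho_t\in[0,1]$ by $g_t(B_t)=(1-\rho_t)M_t$, with $\rho_t=0$ if $M_t=0$.

***Lemma** 1: Let $W_t$ be the set of nodes that $\pi^*$ saves in round $t$ and not earlier. Every deterministic policy $\pi$ satisfies*

$$2f(\pi)\ge f(\pi^*)-\sum_t\mathbb E\big[\rho_t|W_t|\big].$$

Exact greedy selection takes the $k$ largest gains, so it has $\rho_t=0$ and ratio $1/2$. It remains to account for sampling.

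### B. k nodes per Round (k-R) Policy

Gains within a round add up. The greedy step of [1] therefore amounts to choosing the remaining node with the largest $g_t(v)$, as in Algorithm 1. The candidate set $V'$ may be any set that contains all nodes of positive gain. This covers the pruning and early stopping in [1].

> **Algorithm 1: k-R Policy $\pi^k$**
>
> For $t=1,\dots,T$:
> 1. Given $\phi_{t-1}$, form $V'$ and set $B_t=\emptyset$.
> 2. While $|B_t|<\min(k,|V'|)$: for each $v\in V'\setminus B_t$, let $\hat g(v)$ be the average of $R$ independent samples for $v$, and add a node with the largest $\hat g(v)$ to $B_t$.
> 3. Immunize $B_t$ and observe $\phi_t$.

To obtain a sample for $v$, draw a realization conditioned on $\phi_{t-1}$. Let $I$ be the set of nodes infected in round $t-1$, that is, the unsaved nodes of depth $t-1$. Put $q(v)=0$ if $v$ belongs to $\phi_{t-1}$, and otherwise

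$$q(v)=\frac{\sum_{u\in I}p_{uv}}{1-\sum_{u:\,d(u)\le t-2}p_{uv}}.$$

The *plain sample* is $X_t(v)$, and the *weighted sample* is $q(v)|D(v)|$. Both are evaluated on the drawn realization.

***Lemma** 2: Both samples have mean $g_t(v)$. The weighted sample always lies in $[0,nM_t]$. The plain sample lies in this interval if $M_t=0$ or $M_t\ge1$.*

***Lemma** 3: Fix the history before round $t$. Suppose that the samples for each $v$ have mean $g_t(v)$ and lie in $[0,nM_t]$. For $0<\varepsilon\le1$ and $\theta=\varepsilon R/(4k^2n)$, the loss of Algorithm 1 satisfies*

$$\mathbb E\,e^{\theta\rho_t}\le2kn\,e^{\theta\varepsilon},$$

*where the expectation is over the samples of round $t$.*

***Theorem** 1: In the model of Section III, let $\varepsilon,\ell>0$ and $R\ge4k^2n\ln(2kn^{\ell+1})/\varepsilon^2$. Run Algorithm 1 with either*

*(a) weighted samples, on any instance; or*

*(b) plain samples, provided that $M_t=0$ or $M_t\ge1$ in every history the policy can reach.*

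*Then, with probability at least $1-n^{-\ell}$ over the sampling,*

$$f(\pi^k)\ge\left(\tfrac12-\varepsilon\right)f(\pi^*).$$

*The running time is $O(TknRm)$ when, as in [1], drawing a realization costs $O(m)$.*

Every $R$ satisfying (1) is admissible here, because $(kTn^{\ell+1})^2\ge2kn^{\ell+1}$. At the threshold (1), the time $O(TknRm)$ is the bound of [1]. Since $1/2>1-e^{-(1-1/e)}$, Theorem 1(a) gives the guarantee of [1] on every instance.

## V. Limits of the Guarantee

The Chernoff calculation in [1] tacitly uses that the optimum of a round is at least one. Theorem 1(b) makes this explicit, and Theorem 1(a) removes the need for it. The following proposition, which is not used in our proof, shows that both the estimator and the feedback model matter.

***Proposition** 1: (a) With plain samples and ties broken without regard to the weights, the guarantee of [1] fails on a three-node network. (b) Suppose that policies observe only the nodes that actually become infected, with their live incoming edges. Then there are instances on which exact greedy selection has ratio at most $6/13+o(1)$, and $6/13<1-e^{-(1-1/e)}$.*

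## VI. Conclusion and Future Work

Under level-by-level feedback, the k-R policy is the greedy firefighter strategy on a random forest. With weighted samples, the classical charging argument and one exponential moment give it the ratio $1/2-\varepsilon$. We have not treated the α-T policy or the near-linear-time implementations of [1]. It would be interesting to determine the greedy ratio when only actual infections are observed.

## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

*Proof:* Let $B_t^*$ be the choice of $\pi^*$ in round $t$. Every node of $W_t$ lies in some $D(v)$ with $v\in B_t^*$ and $d(v)=t$. Hence $|W_t\setminus A_{t-1}|\le\sum_{v\in B_t^*}X_t(v)$. Since $\phi_{t-1}$ determines $B_t^*$,

$$\mathbb E\big[\,|W_t\setminus A_{t-1}|\ \big|\ \phi_{t-1}\big]\le g_t(B_t^*)\le M_t.$$

The factor $1-\rho_t\in[0,1]$ is also determined by $\phi_{t-1}$. Splitting $W_t$ according to membership in $A_{t-1}$ therefore gives

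$$\mathbb E\big[(1-\rho_t)|W_t|\big]\le\mathbb E|W_t\cap A_{t-1}|+\mathbb E[g_t(B_t)].$$

Now sum over $t$. The sets $W_t$ are disjoint and $A_{t-1}\subseteq A_T$, so the first terms on the right total at most $f(\pi)$. The second terms total $f(\pi)$ by (2). Finally, $\sum_t\mathbb E|W_t|=f(\pi^*)$. ∎

### B. Proof of Lemma 2

*Proof:* The plain sample has mean $g_t(v)$ by definition. It is at most $n$, and it is zero if $M_t=0$. This proves its claims.

Observing $\phi_{t-1}$ fixes the parents of the observed nodes. About each other node, it says only that the node has no parent of depth at most $t-2$. The choices of parents thus remain independent, which also shows how to draw a conditioned realization.

For an observed $v$, both samples are zero. For an unobserved $v$, the value $X_t(v)$ equals $|D(v)|$ if $v$ has its parent in $I$, and equals zero otherwise. The first case has probability $q(v)$. It is independent of $D(v)$, because reachability from $v$ never needs the edge into $v$. Hence

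$$g_t(v)=q(v)\,\mathbb E\big[|D(v)|\ \big|\ \phi_{t-1}\big]\ge q(v).$$

So the weighted sample has mean $g_t(v)$ and is at most $nq(v)\le ng_t(v)\le nM_t$. ∎

### C. Proof of Lemma 3

*Proof:* We may assume $M_t>0$. Let $\delta$ be the largest value of $|\hat g(v)-g_t(v)|/M_t$ among the at most $kn$ estimates of the round. Choose $O\subseteq V'$ with $|O|=|B_t|$ and $g_t(O)=M_t$, and pair the nodes of $O\setminus B_t$ with those of $B_t\setminus O$. Each such $o$ was available when its partner $b$ was selected, so $g_t(o)-g_t(b)\le2\delta M_t$. Thus $\rho_t\le2k\delta$.

A sample divided by $nM_t$ is a variable $Y\in[0,1]$ with mean $\mu\le1/n$, and hence with variance at most $1/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{\lambda(Y-\mu)}\le1+\lambda^2/n\le e^{\lambda^2/n}\qquad(|\lambda|\le1).$$

Take $\lambda=\pm\varepsilon/(2k)$ and multiply over the $R$ samples of one estimate. This gives

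$$\mathbb E\exp\!\Big(\pm2k\theta\,\frac{\hat g(v)-g_t(v)}{M_t}\Big)\le e^{\theta\varepsilon}.$$

There are at most $2kn$ such exponentials, and $e^{\theta\rho_t}\le e^{2k\theta\delta}$ is at most their sum. ∎

### D. Proof of Theorem 1

*Proof:* We may assume $\varepsilon<1/2$ and $f(\pi^*)>0$. Let $\omega=(\omega_1,\dots,\omega_T)$ be the independent random strings used in the $T$ rounds. For fixed $\omega$, the policy $\pi^k$ is deterministic, so Lemma 1 gives

$$f(\pi^k)\ge\frac{1-\bar\rho}{2}\,f(\pi^*),\qquad\text{where}\quad\bar\rho=\sum_{t,\phi}\frac{\Pr[\phi]\,|W_t(\phi)|}{f(\pi^*)}\,\rho_t(\phi,\omega).$$

The coefficients in $\bar\rho$ are nonnegative, sum to one, and do not depend on $\omega$.

Fixing $\phi$ and $\omega_1,\dots,\omega_{t-1}$ fixes the history before round $t$. So Lemmas 2 and 3 give $\mathbb E_\omega e^{\theta\rho_t(\phi,\omega)}\le2kn\,e^{\theta\varepsilon}$ for every $t$ and $\phi$. By Jensen's inequality, the same bound holds for $\mathbb E_\omega e^{\theta\bar\rho}$. Markov's inequality now yields

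$$\Pr_\omega[\bar\rho>2\varepsilon]\le2kn\,e^{-\theta\varepsilon}=2kn\,e^{-\varepsilon^2R/(4k^2n)}\le n^{-\ell}.$$

When $\bar\rho\le2\varepsilon$, we have $f(\pi^k)\ge(1/2-\varepsilon)f(\pi^*)$.

The algorithm takes at most $TknR$ samples. Each needs one realization and one graph search, at cost $O(m)$. ∎

### E. Proof of Proposition 1

*Proof:* (a) Let $k=T=\ell=1$ and $\varepsilon=0.1$, and fix $R$. The seed has edges to two other nodes, with weights $\eta$ and $\eta^2$. Give the weight $\eta$ to a node that wins a tie with probability at most $1/2$. All samples are zero with probability at least $1-2R\eta$. Hence $f(\pi^k)\le\eta f(\pi^*)$ with probability at least $1/2-2R\eta$. For small $\eta$ this exceeds $n^{-\ell}=1/3$.

(b) Let $h$ be large and even. Put $U=h^4$, $\tau=2h+3$, $T=\tau+1$ and $k=1$. In the following network, all unstated weights are 1.

- The seed has children $a$ and $c$, and $c$ has $U$ leaves.
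- Node $a$ has edges of weight $1/2$ to $x_1$ and $x_2$. Each $x_i$ heads $h$ disjoint paths of $h^3$ nodes.
- The seed also heads $h^2$ disjoint *feeder* paths of $\tau-1$ nodes. The last node of each has edges of weight $1/(2h^2)$ to $x_1$ and $x_2$, and an edge of weight $1/h^2$ to a node $y$.
- Node $y$ has one child $z$, which has $U/2$ leaves.

Thus $y$ has depth $\tau$, and each $x_i$ independently has depth $2$ or $\tau$ with equal probability.

Greedy first selects $a$, whose gain $U+2$ exceeds the gain $U+1$ of $c$. It then learns nothing about the parents of $x_1$, $x_2$ and $y$ before round $\tau$. In each of the rounds $2,\dots,\tau-1$ it gains $O(h^2)$. Let $\beta>0$ be the fraction of feeders that it leaves uncut. In round $\tau$ it selects $y$, whose gain $\beta(U/2+2)$ exceeds the gain $\beta(U+1)/2$ of either $x_i$. In the last round it gains at most $h^3$. Its total is at most $3U/2+O(h^3)$.

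Another policy selects $c$ first and sees which $x_i$ are infected in round 2. In rounds $3,\dots,\tau-1$ it cuts their paths, of which there are at most $2h$. These cuts save $U-O(h^2)$ nodes in expectation. In round $\tau$ it selects an uninfected $x_i$, which exists with probability $3/4$. Finally it selects $z$. Its total is at least

$$\left(1+1+\tfrac34+\tfrac12\right)U-O(h^2)=\tfrac{13}{4}U-O(h^2).$$

The ratio is therefore at most $6/13+o(1)$.

The comparisons in rounds 1 and $\tau$ are strict. For fixed $h$, the sampling policy thus makes the same two choices with probability tending to one as $R\to\infty$. So under this feedback the guarantee of [1] also fails for the sampling policy when $\varepsilon$ is small. ∎
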